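\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\uk}{\underline{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The critical rank of POD Riccati feedback for selfadjoint systems with noise-driven snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A selfadjoint system with $\ell$ simple unstable eigenvalues can be stabilized by the Riccati feedback of a reduced model of any rank $m\geq\ell$, obtained by Proper Orthogonal Decomposition (POD) of one long generic trajectory. If an unstable eigenvalue is multiple, the method fails at every rank. We ask whether it is repaired by noise acting on the trajectory. We assume that $0$ is not in the spectrum, that the control operator is bounded, and that the noise is an additive trace-class Wiener process exciting all unstable modes. We compute a finite rank $m^*$ such that, almost surely, the method works (with many snapshots and a small state weight) for every control operator making the system stabilizable if and only if $m\geq m^*$. When the noise is white on the low modes, $m^*$ is the number of eigenvalues in $[-\lambda^*,+\infty)$, where $\lambda^*$ is the largest multiple unstable eigenvalue. For such noise we also find the least rank achievable by any subspace selected from the trajectory. For general noise and ranks above an explicit deterministic level, we bound the number of snapshots without any assumption on the gaps between unstable eigenvalues.
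\end{abstract}

\textbf{Keywords:} Feedback stabilization, Proper Orthogonal Decomposition, Riccati equation, multiple eigenvalues, Ornstein--Uhlenbeck process.

\medskip

\textbf{AMS subject classifications:} 93D15, 93B11, 49N10, 60H15, 62H25.

\section{Introduction and main results}

A common way of stabilizing a partial differential equation at moderate cost is to record $n$ snapshots of a solution, to extract from them an $m$-dimensional subspace by Proper Orthogonal Decomposition (POD), and to solve a Riccati equation on that subspace (see, e.g., \cite{AK}). Tr\'elat, Wang and Xu \cite{TWX} justified this procedure for selfadjoint systems with $\ell$ unstable modes: every rank $m\geq\ell$ works when $n$ is large and the weight on the state is small. They assume that the unstable eigenvalues are simple and that the initial condition excites each of them. Simplicity cannot be removed. A multiple eigenvalue always has an eigenvector orthogonal to the initial condition. This eigenvector is orthogonal to every snapshot, so the feedback does not affect it, whatever $m$ and $n$ may be. This excludes many equations posed on tori, discs or squares.

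Actual trajectories are subject to noise, and noise can also be injected through the actuators. We therefore ask: \emph{if the snapshots come from a trajectory driven by noise, however weak, does the procedure work without these two assumptions, and from which rank on?} One might expect the rank to be $\ell$, since the expected covariance of the snapshots grows exponentially in all $\ell$ unstable directions.

We show that noise does remove both assumptions, but that the rank $\ell$ is in general too small, and we compute the correct one. Along a single trajectory only one direction of each unstable eigenspace grows. The other directions stay bounded in the mean, and under white noise POD ranks them as if their eigenvalue $\lambda$ were $-\lambda$. It thus keeps all the stable modes with eigenvalue in $(-\lambda,0)$ before it reaches them.

The probabilistic mechanism behind this is known in time series analysis. Nielsen \cite{Nielsen} and Phillips and Magdalinos \cite{PM} split an autoregression with repeated explosive roots into an exponential part and a part driven by future noise, and show that least squares is inconsistent (see also \cite{SR}). We borrow this splitting. In control theory, the unstable subspace is learned from one trajectory in \cite{HWQ} and, with noise, by Zhang, Nakahira and Qu \cite{ZNQ}; see \cite{TYA} for a related approach to the left unstable subspace. These works treat unknown nonsymmetric matrices, which we do not. On the other hand, \cite{ZNQ} requires distinct eigenvalues, and its number of snapshots tends to infinity as two unstable eigenvalues merge. Long-time limits of noise-free snapshot matrices of unstable systems are studied in \cite{FMS}. To our knowledge, the rank needed for stabilization in the presence of multiple eigenvalues has not been determined before, either for POD or for other ways of selecting a subspace.

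Sections \ref{sec:setting} and \ref{sec:pod} fix the framework. The results are stated in Section \ref{sec:main}, and Section \ref{sec:strategy} outlines the argument. Section \ref{sec:podresults} describes the POD modes of a noisy trajectory, and Section \ref{sec:proofs} derives the theorems. Section \ref{sec:ccl} lists open questions. Appendix \ref{app} contains a Riccati estimate that is uniform in the dimension of the reduced model.

\subsection{General setting and assumptions}\label{sec:setting}

Let $H$ and $U$ be real separable Hilbert spaces, let $A$ be a selfadjoint operator on $H$ and let $B\in L(U,H)$. We wish to stabilize
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+Bu(t).
\end{equation}
The data come from the mild solution (see \cite{DPZ}) of
\begin{equation}\label{sde}
dy=Ay\,dt+Q^{1/2}dw,\qquad y(0)=y_0,
\end{equation}
where $w$ is a cylindrical Wiener process on $H$, the operator $Q=Q^*\geq0$ has finite trace $q$, and $y_0\in H$ is arbitrary. We write $\Pi_D$ for the orthogonal projection onto a closed subspace $D$, and $v\otimes v'$ for the operator $\langle v',\cdot\rangle v$.

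\begin{enumerate}[label=$\bf (H_\arabic*)$]
\item\label{H1} The spectrum of $A$ is contained in $(-\infty,-\gamma]\cup[\beta,\alpha]$ for some $\alpha,\beta,\gamma>0$, and the spectral subspace $E$ of $[\beta,\alpha]$ has finite dimension $\ell\geq1$.
\end{enumerate}
We set $F=E^\perp$ and $\omega=\min(\beta,\gamma)$. The distinct positive eigenvalues are $\lambda_1>\dots>\lambda_r$, with eigenspaces $E_j$ of dimensions $\ell_j$. We set $\mathcal M=\{j\mid \ell_j\geq2\}$.
\begin{enumerate}[label=$\bf (H_\arabic*)$,start=2]
\item\label{H2} $B^*$ is injective on each $E_j$.
\item\label{H3} $Q$ is injective on each $E_j$.
\end{enumerate}
By the Hautus test, \ref{H2} is the Kalman condition on $E$, and it is equivalent to the stabilizability of \eqref{sys}. Thus \ref{H1} and \ref{H2} are the assumptions made on $(A,B)$ in \cite{TWX}, without simplicity. Assumption \ref{H3} says that the noise reaches every unstable mode.

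Under \ref{H2} the operator $X$ below is positive definite on $E$, and we define $P_0$ from it:
\begin{equation}\label{P0}
X=\int_0^\infty e^{-tA}\Pi_EBB^*\Pi_Ee^{-tA}\,dt,\qquad P_0=X^{-1}\Pi_E .
\end{equation}
The stabilizing control of least energy is $u=-B^*P_0y$, so $\|P_0\|$ measures the cost of stabilization.

We set $\Lambda=|A|^{1/2}$, and denote by $V$ its domain, with norm $\|v\|_V=\|\Lambda v\|\geq\omega^{1/2}\|v\|$. The bilinear form of $A$ on $V$ is denoted by $\fa$.

\subsection{POD of a noisy trajectory}\label{sec:pod}

Fix $T>0$. The snapshots are the values $y_k=y(kT)$, $k\geq1$, of the solution of \eqref{sde}. They belong to $V$ almost surely (see Section \ref{sec:split}). Let $\kappa_{n,1}\geq\kappa_{n,2}\geq\cdots$ be the eigenvalues of
$$
C_n=\frac1n\sum_{k=1}^ny_k\otimes y_k ,
$$
and let $v_{n,i}$ be orthonormal eigenvectors for the nonzero ones. The POD space of rank $m$ is
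$$
D_{n,m}=\Span\{v_{n,i}\mid i\leq m,\ \kappa_{n,i}>0\}\subset V .
$$

Its behaviour is governed by the trace-class operators
$$
W_E=\int_0^\infty e^{-tA}\Pi_EQ\Pi_Ee^{-tA}\,dt,\qquad W_F=\int_0^\infty e^{tA}\Pi_FQ\Pi_Fe^{tA}\,dt ,
$$
acting on $E$ and $F$. Their sum $W=W_E\oplus W_F$ is the Gramian of $(A,Q^{1/2})$ in the sense of \cite{ZSW}. By \ref{H3}, the least eigenvalue $\uk$ of $W_E$ is positive. The Gaussian vector
$$
\xi=\Pi_Ey_0+\int_0^\infty e^{-tA}\Pi_EQ^{1/2}dw(t)
$$
has covariance $W_E$, so its components $\xi_j=\Pi_{E_j}\xi$ are almost surely nonzero. We set
$$
Z=\Span(\xi_1,\dots,\xi_r),\qquad G=E\cap Z^\perp ,
$$
and call $G$ the \emph{hidden space}. It is random, invariant under $A$, and of dimension $\ell-r$. Let $W_G$ be the operator $\Pi_GW\Pi_G$ on $G$ and let $\kappa^*\geq\uk$ be its least eigenvalue, with $\kappa^*=+\infty$ if $G=\{0\}$. The \emph{critical rank} is the finite integer
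\begin{equation}\label{mstar}
\boxed{\,m^*=\ell+\#\{\text{eigenvalues of }W_F\text{ in }[\kappa^*,+\infty)\}\,}
\end{equation}
Here and below, eigenvalues are counted with multiplicity. If all $\lambda_j$ are simple, then $m^*=\ell$.

\subsection{Main results}\label{sec:main}

\paragraph{Reduced-order Riccati feedback.}
For a finite-dimensional subspace $D\subset V$, define $A_D$ on $D$ by $\langle A_Dv,v'\rangle=\fa(v,v')$, and set $B_D=\Pi_DB$. If $(A_D,B_D)$ is stabilizable and $\varepsilon\geq0$, let $P_D(\varepsilon)$ be the maximal symmetric solution of
\begin{equation}\label{ric}
A_DP+PA_D-PB_DB_D^*P+\varepsilon\,\id=0 .
\end{equation}
The corresponding feedback turns \eqref{sys} into
\begin{equation}\label{cl}
\boxed{\,\dot y(t)=\big(A-BB^*P_D(\varepsilon)\Pi_D\big)y(t)\,}
\end{equation}
For $D=D_{n,m}$ this is the design of \cite{TWX}. We call \eqref{cl} \emph{unstable} if its generator has an eigenvalue with positive real part. Every assertion that \eqref{cl} is stable or unstable includes the assertion that $(A_D,B_D)$ is stabilizable.

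\paragraph{The critical rank.}

\begin{theorem}\label{thm1}
Assume \ref{H1} and \ref{H3}, and take $D=D_{n,m}$ in \eqref{cl}. The following statements hold with probability one.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $B$ satisfying \ref{H2}, there are $\varepsilon_0>0$ and $n_0$ such that \eqref{cl} is exponentially stable for all $m\geq m^*$, $n\geq n_0$ and $\varepsilon\in[0,\varepsilon_0]$.
\item Let $\ell\leq m<m^*$, $U=H$ and $B=\id$. For infinitely many $n$, the system \eqref{cl} is unstable for every $\varepsilon\geq0$. If $\kappa^*$ is not an eigenvalue of $W_F$, this holds for all large $n$.
\item Let $\ell\leq m<m^*$. Suppose that $W_G$ and $W_F$ have no common eigenvalue. Suppose also that only one $\lambda_j$ is multiple, or that $\Pi_EQ\Pi_E$ is a multiple of $\Pi_E$. Then, for every $B$ satisfying \ref{H2} and every $\varepsilon\geq0$, the system \eqref{cl} is unstable for all large $n$.
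\end{enumerate}
\end{theorem}

By (i) and (ii), the conclusion of \cite[Theorem 1]{TWX} holds at a rank $m\geq\ell$ for all $B$ satisfying \ref{H2} if and only if $m\geq m^*$. By (iii), in the cases listed there, $m^*$ is also the threshold for each individual $B$.

Formula \eqref{mstar} takes a simple form when the noise is white on the low modes, in the following sense.
\begin{enumerate}[label=$\bf (W)$]
\item\label{W} There is $\sigma>0$ such that $Q\leq\sigma^2\id$, and $Qv=\sigma^2v$ for all $v$ in the spectral subspace $H_0$ of $A$ associated with $[-\lambda_1,\lambda_1]$.
\end{enumerate}
This implies \ref{H3}, and also $\dim H_0<\infty$ since $Q$ has finite trace.

\begin{corollary}\label{cor1}
Assume \ref{H1}, \ref{W} and $\mathcal M\neq\emptyset$, and let $\lambda^*=\max_{j\in\mathcal M}\lambda_j$. Then, almost surely,
$$
m^*=\#\{\text{eigenvalues of }A\text{ in }[-\lambda^*,+\infty)\},
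$$
whatever the values of $\sigma$, $T$ and $y_0$. If no $-\lambda_j$ with $j\in\mathcal M$ is an eigenvalue of $A$, then Theorem \ref{thm1}{\rm(iii)} applies.
\end{corollary}

\begin{remark}[Heat equation on a torus]
Let $A=\triangle+c$ on $(\R/2\pi\mathbb Z)^d$, with $c>1$ and $2c\notin\mathbb N$. Let $B$ be multiplication by the characteristic function of a nonempty open set, and assume \ref{W}. Then \ref{H2} holds, $\lambda^*=c-1$, and
$$
\ell=\#\{k\in\mathbb Z^d\mid |k|^2<c\},\qquad m^*=\#\{k\in\mathbb Z^d\mid |k|^2\leq 2c-1\}.
$$
For small $\varepsilon$ and large $n$, the closed loop is unstable if $\ell\leq m<m^*$ and stable if $m\geq m^*$. We have $m^*/\ell\to2^{d/2}$ as $c\to+\infty$.
\end{remark}

\begin{remark}[The critical rank can be random]
Take $A=\diag(1,1,-1)$, $Q=\diag(1,3,2)$ and $y_0=0$. Then $W=Q/2$, and $m^*$ equals $2$ or $3$ according to whether the first coordinate of $\xi$ is larger or smaller in modulus than the second. Hence rank $2$ succeeds with probability exactly $1/3$.
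\end{remark}

\paragraph{The number of snapshots.}
For $g\in(0,1/2]$ define the deterministic rank
$$
m_g=\ell+\#\{\text{eigenvalues of }W_F\text{ larger than }(1-g)\uk\}\geq m^* .
$$
It does not change when $Q$ is multiplied by a positive constant.

\begin{theorem}\label{thm2}
Assume \ref{H1}, \ref{H2} and \ref{H3}. There are $C,\varepsilon_0>0$, depending only on $\ell,\alpha,\beta,\gamma,T$ and on upper bounds for $\|B\|$, $\|P_0\|$ and $q/\uk$, with the following property. If $g,\rho\in(0,1/2]$ and
$$
n\geq \frac{C}{g^2}\Big(\log\frac1\rho+\frac{\|\Pi_Fy_0\|^2}{q}\Big),
$$
then with probability at least $1-\rho$, for all $m\geq m_g$ and $\varepsilon\in[0,\varepsilon_0]$, the solutions of \eqref{cl} with $D=D_{n,m}$ satisfy $\|y(t)\|\leq Ce^{-\omega t/2}\|y(0)\|$.
\end{theorem}

In particular, the bound is uniform as unstable eigenvalues merge, as long as $\|P_0\|$ and $q/\uk$ stay bounded. The rank cannot be lowered in general: under \ref{W} with $\lambda_1$ multiple, $m_g=m^*$ for small $g$. If the noise is injected through finitely many actuators, \ref{H3} follows from \ref{H2}, and the excess rank is at most quadratic in the logarithm of the cost.

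\begin{corollary}\label{cor2}
Assume \ref{H1} and \ref{H2}, with $U=\R^p$, and let $Q=\sigma^2BB^*$ with any $\sigma>0$. Then \ref{H3} holds, and
$$
m^*\leq m_{1/2}\leq\ell+pL^2
$$
for every integer $L\geq0$ such that $2^L\geq\|B\|^2\|P_0\|/\gamma$.
\end{corollary}

\paragraph{Other choices of the subspace.}
We finally ask how much of the excess $m^*-\ell$ is due to POD. Assume \ref{W}, and let $\mathcal A$ be the set of operators $OAO^*$, where $O$ is orthogonal and equal to the identity on $H_0^\perp$. The trajectory is generated by \eqref{sde} with some $A'\in\mathcal A$ in place of $A$, and with fixed $Q$ and $y_0$.

A \emph{selection rule} is a sequence $(D_n)$ of finite-dimensional subspaces of $V$, where $D_n$ is a measurable function of the whole path on $[0,nT]$. The rule may use the spectrum, but it does not know $A'$. The closed loop \eqref{cl} is then formed with $D=D_n$ and the true operator $A'$. The rule is \emph{successful} if, for every $A'\in\mathcal A$ and every $B$ satisfying \ref{H2} for $A'$, there are almost surely $\varepsilon_0>0$ and $n_0$ such that this closed loop is exponentially stable for $n\geq n_0$ and $\varepsilon\in[0,\varepsilon_0]$.

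\begin{theorem}\label{thm3}
Assume \ref{H1} and \ref{W}.
\begin{enumerate}[label=\rm(\roman*)]
\item A successful rule with $\dim D_n\leq m$ for all $n$ exists if and only if
$$
m\geq m^\flat:=\ell+\sum_{j\in\mathcal M}\dim\ker(A+\lambda_j).
$$
\item The following rule, which uses only $\sigma$, $T$ and the snapshots, is successful. For $n\geq2$, keep the mode $v_{n,i}$ if $\kappa_{n,i}\geq n$, or if
$$
\Big|\kappa_{n,i}-\frac{\sigma^2nT}{\log\kappa_{n,j}}\Big|\leq n^{-1/4}\quad\text{for some $j$ such that }\kappa_{n,j}\geq n .
$$
Almost surely, it keeps exactly $\ell+\sum_{j=1}^r\dim\ker(A+\lambda_j)$ modes for large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $A$ has no pair of opposite eigenvalues, the rule in (ii) restores the rank $\ell$. It does so by keeping POD modes that need not be the leading ones. At the other extreme, for $A=\diag(1,1,-1,\dots,-1)$ on $\R^N$ we have $\ell=2$ and $m^\flat=m^*=N$, so no successful rule reduces the dimension at all.
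\end{remark}

\subsection{Strategy of the proof}\label{sec:strategy}

Consider first $A=\lambda\,\id$ and $Q=\sigma^2\id$ on $\R^2$. Then
$$
y(t)=e^{\lambda t}\xi-\sigma\int_t^\infty e^{\lambda(t-s)}dw(s).
$$
The component of $y$ orthogonal to $\xi$ comes from the integral alone. Its mean square over a long time is $\sigma^2/(2\lambda)$, which is also that of a stable mode with eigenvalue $-\lambda$. The more unstable a hidden mode is, the less energy it carries.

In general, we show that $C_n$ tends to $+\infty$ on $Z$ and to $W_G\oplus W_F$ on $Z^\perp$, in the norm resolvent sense. The limit does not couple $G$ and $F$, even if $Q$ does, because the hidden modes are driven by the future of the noise and the stable modes by its past. This is why a finite rank captures $E$ exactly in the limit, and it gives \eqref{mstar}.

We then show that the modes converge in $V$, which is what the Galerkin projection requires. When a hidden mode and a stable mode have the same limiting energy, a central limit theorem shows that the hidden one comes last infinitely often. For Theorem \ref{thm2} we use a bound in which the growth of the snapshots plays no role. The lower bound in Theorem \ref{thm3} comes from computing the conditional law of the eigenspaces given the path.

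\section{Some results on POD with noise}\label{sec:podresults}

In this section we assume \ref{H1} and \ref{H3}. Dividing $y$ by $\sqrt q$ does not change the POD spaces, so we also assume $q=1$.

\subsection{Splitting of the snapshot matrix}\label{sec:split}

Extend $w$ to negative times and set
$$
z(t)=\int_{-\infty}^te^{(t-s)A}\Pi_FQ^{1/2}dw(s)-\int_t^{\infty}e^{(t-s)A}\Pi_EQ^{1/2}dw(s).
$$
The sequence $z_k=z(kT)$ is centered, Gaussian and stationary. It is ergodic, being a shift-equivariant function of the independent increments of $w$. The two integrals are independent, so $z_k$ has covariance $W$. By variation of constants,
\begin{equation}\label{split}
y_k=e^{kTA}\xi+z_k+e^{kTA}\zeta,\qquad \zeta=\Pi_F(y_0-z_0).
\end{equation}

We can write $\Lambda z(t)=\int_\R\Phi(t-s)\,dw(s)$, where
$$
\int_{|s|\geq\tau}\|\Phi(s)\|_\HS^2\,ds=\tfrac12\tr(e^{-2\tau|A|}Q)\leq\tfrac12e^{-2\omega\tau}\qquad(\tau\geq0)
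$$
and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. In particular $y_k\in V$ for $k\geq1$. Let
$$
\Gamma_j=\E\,(\Lambda z_j\otimes\Lambda z_0)=\int_\R\Phi(jT+s)\Phi(s)^*ds .
$$
One of $|s|$ and $|jT+s|$ is at least $|j|T/2$, so the Cauchy--Schwarz inequality bounds the trace norm:
\begin{equation}\label{cov}
\|\Gamma_j\|_1\leq e^{-\omega|j|T/2}\qquad(j\in\mathbb Z).
\end{equation}

Let $Y_n,\Xi_n:\R^n\to H$ have columns $n^{-1/2}y_k$ and $n^{-1/2}e^{kTA}\xi$, and set $N_n=Y_n-\Xi_n$. Let $R_n$ be the orthogonal projection of $\R^n$ onto the span of the $r$ vectors $(e^{\lambda_jkT})_{1\leq k\leq n}$. This projection is deterministic, and $\Xi_nR_n=\Xi_n$. Hence
\begin{equation}\label{Cn}
C_n=Y_nR_nY_n^*+W_n,\qquad W_n:=N_n(\id-R_n)N_n^*,\qquad \Pi_FY_n=\Pi_FN_n .
\end{equation}
We set $M_n=\Lambda N_n$ and
$$
\delta_n=\|M_nR_n\|+\|M_n(\id-R_n)M_n^*-\Gamma_0\| .
$$
Since $W=\Lambda^{-1}\Gamma_0\Lambda^{-1}$, we have
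\begin{equation}\label{dW}
\|\Lambda(W_n-W)\|\leq\omega^{-1/2}\delta_n,\qquad \|W_n-W\|\leq\omega^{-1}\delta_n,\qquad \|M_nM_n^*-\Gamma_0\|\leq\delta_n+\delta_n^2 .
\end{equation}

\begin{lemma}\label{lem1}
There is $C=C(\ell,\omega,T)$ such that, for all $n\geq1$ and $t\geq1$, with probability at least $1-e^{-t^2/2}$,
$$
\delta_n\leq C(s+s^2),\qquad\text{where } s=(t+\|\Pi_Fy_0\|)/\sqrt n .
$$
Moreover, almost surely,
\begin{equation}\label{as}
\delta_n=O\Big(\sqrt{\frac{\log n}{n}}\Big),\qquad W_n=\frac1n\sum_{k=1}^nz_k\otimes z_k+O\Big(\frac{\log n}n\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $M_n^0$ have columns $n^{-1/2}\Lambda z_k$. Since $\sum_{k\geq1}\mu e^{-2kT\mu}\leq1/(2T)$ for $\mu>0$, \eqref{split} gives
\begin{equation}\label{trans}
\|M_n-M_n^0\|_\HS^2\leq\|\zeta\|^2/(2Tn).
\end{equation}
Let $\nu=\sum_j\|\Gamma_j\|_1$, which is bounded by \eqref{cov}. For a unit vector $c\in\R^n$ we have $\E\|M_n^0c\|^2=n^{-1}\sum_{k,k'}c_kc_{k'}\tr\Gamma_{k-k'}\leq\nu/n$. Thus $\E\|M_n^0R_n\|_\HS^2\leq\ell\nu/n$. In the same way, $\E\langle M_n^0,M\rangle_\HS^2\leq\nu/n$ whenever $\|M\|_\HS=1$. Wick's formula gives
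$$
\E\|M_n^0M_n^{0*}-\Gamma_0\|_\HS^2=\frac1{n^2}\sum_{k,k'}\big((\tr\Gamma_{k-k'})^2+\tr(\Gamma_{k-k'}^2)\big)\leq\frac{2\nu}n .
$$

Let $\mathcal S$ be the set of $M:\R^n\to H$ such that $\|MR_n\|+\|MM^*-\Gamma_0\|\leq C_1n^{-1/2}$, and let $\varphi$ be the Hilbert--Schmidt distance to $\mathcal S$. Suppose first that $\Pi_Fy_0=0$, so that $\E\|\zeta\|^2\leq1/(2\omega)$. For $C_1$ large enough, Chebyshev's inequality and \eqref{trans} show that the median of $\varphi(M_n)$ is at most $C_1n^{-1/2}$. Furthermore, $M_n$ is a centered Gaussian vector whose covariance operator has norm at most $C/n$. By Gaussian concentration \cite{Ledoux}, a $1$-Lipschitz function of such a vector exceeds its median by more than $t\sqrt{C/n}$ with probability at most $e^{-t^2/2}$. A nonzero $\Pi_Fy_0$ moves $M_n$ by at most $\|\Pi_Fy_0\|/\sqrt{2Tn}$. So in all cases $\varphi(M_n)\leq Cs$ with the stated probability. The elements of $\mathcal S$ are uniformly bounded in operator norm, and the bound on $\delta_n$ follows.

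The first part of \eqref{as} follows from the Borel--Cantelli lemma with $t=2\sqrt{\log n}$. The second follows from $\|N_nR_n\|^2\leq\delta_n^2/\omega$ and from the almost sure finiteness of $\sum_ke^{-\gamma kT}\|z_k\|$.
\end{proof}

\subsection{Limits of the POD modes}

Let $\kappa_1\geq\kappa_2\geq\cdots$ be the eigenvalues of $W_G\oplus W_F$, which is the compression of $W$ to $Z^\perp=G\oplus F$. If $G\neq\{0\}$, exactly $m^*-r$ of them are at least $\kappa^*$, and $\kappa_{m^*-r}=\kappa^*$. We set $S_n=(\id+C_n)^{-1}$. We let $S$ be the operator equal to $0$ on $Z$ and to $(\id+W_G\oplus W_F)^{-1}$ on $Z^\perp$.

\begin{lemma}\label{lem2}
Almost surely,
\begin{equation}\label{res}
S_n=S-S(W_n-W)S+O\Big(\frac{\log n}n\Big)
\end{equation}
in operator norm, and
\begin{equation}\label{eig}
\log\kappa_{n,j}=2\lambda_jnT+O(\log n)\quad(j\leq r),\qquad \sup_{i\geq1}|\kappa_{n,r+i}-\kappa_i|=O\Big(\sqrt{\frac{\log n}{n}}\Big).
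\end{equation}
\end{lemma}

\begin{proof}
In the orthonormal basis $(\xi_j/\|\xi_j\|)$ of $Z$, the matrix of $\Xi_n^*$ is the product of the $n\times r$ matrix $(e^{-\lambda_j(n-k)T})_{k,j}$ and of $\diag(n^{-1/2}e^{\lambda_jnT}\|\xi_j\|)$. The first factor is bounded uniformly in $n$, and its last $r$ rows form a fixed invertible Vandermonde matrix. So the $j$-th singular value of $\Xi_n$ is of exact order $n^{-1/2}e^{\lambda_jnT}$. Since $N_n$ is bounded, the first part of \eqref{eig} follows.

Set $t_n=n^{-1/2}e^{\beta nT}$. The map $\Xi_n$ is an isomorphism from the range of $R_n$ onto $Z$, whose inverse is $O(1/t_n)$. We have $Y_nR_n=(\id+N_n\Xi_n^{-1})\Xi_n$. For large $n$, the range $Z_n$ of $Y_nR_n$ therefore satisfies
$$
\|\Pi_{Z_n}-\Pi_Z\|=O(1/t_n),\qquad Y_nR_nY_n^*\geq c\,t_n^2\,\Pi_{Z_n}
$$
for some random $c>0$.

Let $\|f\|=1$ and $u=S_nf$, so that $\|u\|\leq1$ and $u+Y_nR_nY_n^*u+W_nu=f$. Projecting onto $Z_n$ gives $\|\Pi_{Z_n}u\|=O(t_n^{-2})$. Projecting onto $Z_n^\perp$ then gives
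$$
(\id+\Pi_{Z_n^\perp}W_n\Pi_{Z_n^\perp})\Pi_{Z_n^\perp}u=\Pi_{Z_n^\perp}f+O(t_n^{-2}).
$$
Hence $S_n=(\id+\Pi_{Z^\perp}W_n\Pi_{Z^\perp})^{-1}\Pi_{Z^\perp}+O(1/t_n)$. Expanding to first order in $W_n-W$ and using \eqref{dW} and \eqref{as}, we get \eqref{res}. The second part of \eqref{eig} follows from Weyl's inequality for the compact operators $\id-S_n$ and $\id-S$.
\end{proof}

\begin{lemma}\label{lem3}
Almost surely, every sequence of integers tending to infinity has a subsequence along which $v_{n,i}\to v_i$ in $V$ for all $i\leq m^*$. The limits are orthonormal, $v_1,\dots,v_r$ span $Z$, and $v_{r+i}$ is an eigenvector of $W_G\oplus W_F$ for $\kappa_i$. In particular, $E\subset\Span(v_1,\dots,v_{m^*})$.
\end{lemma}

\begin{proof}
For $i\leq m^*$ we have $v_{n,i}=Y_nc_n$ with $\|c_n\|=\kappa_{n,i}^{-1/2}$, which is bounded for large $n$ by \eqref{eig}. By \eqref{Cn}, $\Lambda\Pi_Fv_{n,i}=\Pi_FM_nc_n$. Now $M_nM_n^*$ converges in norm to the compact operator $\Gamma_0$. So $\limsup_n\|\Pi_{H'^\perp}M_n\|$ can be made arbitrarily small by the choice of a finite-dimensional subspace $H'$. Thus $(M_nc_n)$ is relatively compact in $H$, and $(v_{n,i})$ is relatively compact in $V$.

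It remains to pass to the limit in $S_nv_{n,i}=(1+\kappa_{n,i})^{-1}v_{n,i}$. The vectors $v_{r+1},\dots,v_{m^*}$ span the spectral subspace of $W_G\oplus W_F$ for $[\kappa^*,+\infty)$, which contains $G$.
\end{proof}

If $\kappa^*$ is finite and is not an eigenvalue of $W_F$, then $v_{m^*}\in G$. The next lemma covers the case of a tie.

\begin{lemma}\label{lem4}
If $r<\ell$, then almost surely there is a subsequence as in Lemma \ref{lem3} for which $v_{m^*}\in G$.
\end{lemma}

\begin{proof}
Let $H_1$ be the sum of $E$ and of the spectral subspace of $W_F$ for $[\uk,+\infty)$. This space is deterministic and finite-dimensional, and $W$ is positive definite on it. Set
$$
\Sigma_n=n^{-1/2}\sum_{k=1}^n\Pi_{H_1}(z_k\otimes z_k-W)\Pi_{H_1}.
$$

\emph{Step 1: $\Sigma_n$ has a nondegenerate Gaussian limit in law.} By \eqref{cov}, the sequence $\Pi_{H_1}z_k$ has summable covariances $\Gamma'_j$, hence a continuous spectral density $f(\theta)=\sum_j\Gamma_j'e^{-ij\theta}\geq0$. Quadratic functions of a stationary Gaussian vector sequence with square-summable covariances satisfy the central limit theorem, with the sum of their autocovariances as limiting variance \cite[Theorem 4]{Arcones}. For a symmetric operator $M$ on $H_1$, the limiting variance of $\tr(M\Sigma_n)$ is thus
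$$
2\sum_j\tr(M\Gamma'_jM\Gamma'_{-j})=\frac1\pi\int_{-\pi}^\pi\|f(\theta)^{1/2}Mf(\theta)^{1/2}\|_\HS^2\,d\theta .
$$
It is positive for $M\neq0$ as soon as $f(0)$ is positive definite.

To check this, write $v\in H_1$ as $v=(\id-e^{TA})u$, which is possible by \ref{H1}. Then
$$
\sum_{k=1}^n\langle z_k,v\rangle=\sum_{k=1}^n\langle z_{k+1}-e^{TA}z_k,u\rangle+\langle z_1-z_{n+1},u\rangle .
$$
The terms of the sum on the right are stochastic integrals over disjoint intervals. Taking variances, dividing by $n$ and letting $n\to\infty$, we obtain
$$
\langle f(0)v,v\rangle=\int_0^T\|Q^{1/2}e^{tA}u\|^2dt .
$$
If this vanishes, analyticity gives $Q^{1/2}e^{tA}u=0$, and hence $Q^{1/2}e^{tA}v=0$, for all $t>0$. Letting $t\to+\infty$ and using \ref{H3}, we find successively that $\Pi_{E_1}v,\dots,\Pi_{E_r}v$ vanish. Then $v\in F$ and $\langle W_Fv,v\rangle=0$, so $v=0$.

\emph{Step 2: almost surely, every symmetric operator on $H_1$ is a cluster point of $(\Sigma_n)$.} By Step 1 and Fatou's lemma, the sequence visits a given closed ball of positive radius infinitely often with positive probability. Its set of cluster points is unchanged when $(z_k)$ is shifted. By ergodicity, the ball contains a cluster point with probability one. We apply this to a countable basis of balls.

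\emph{Step 3.} Fix a sample path. Let $K\subset H_1$ be the eigenspace of $W_G\oplus W_F$ for $\kappa^*$, and let $h\in K\cap G$ be a unit vector. Choose a subsequence as in Lemma \ref{lem3} along which $\Sigma_n\to-h\otimes h$. The space $K$ is the eigenspace of $S$ for the isolated eigenvalue $\mu=(1+\kappa^*)^{-1}$. By \eqref{as} and \eqref{res},
$$
\sqrt n\,\|S_n-S\|^2\to0,\qquad \sqrt n\,\Pi_K(S_n-S)\Pi_K\to\mu^2\,h\otimes h .
$$
Let $m^*-\dim K<i\leq m^*$, so that $\mu_{n,i}=(1+\kappa_{n,i})^{-1}$ tends to $\mu$. We project the identity $(\mu_{n,i}-S)v_{n,i}=(S_n-S)v_{n,i}$ onto $K^\perp$ and onto $K$. The first projection gives $\|\Pi_{K^\perp}v_{n,i}\|=O(\|S_n-S\|)$. The second then gives
$$
\sqrt n\,(\mu_{n,i}-\mu)\Pi_Kv_{n,i}=\mu^2\langle h,v_{n,i}\rangle h+o(1).
$$
So these $v_i$ form an orthonormal basis of $K$ made of eigenvectors of $\mu^2h\otimes h$, with eigenvalues $\lim\sqrt n(\mu_{n,i}-\mu)$. The eigenvalues are nondecreasing in $i$, and therefore $v_{m^*}=\pm h$.
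\end{proof}

\subsection{An estimate without eigenvalue gaps}

We measure how well a subspace $D\subset V$ captures the unstable modes by
$$
\eta(D)=\sup_{e\in E,\ \|e\|=1}\ \inf_{v\in D}\|e-v\|_V .
$$
This quantity does not increase when $D$ is enlarged.

\begin{lemma}\label{lem5}
There is $C$, depending only on $\alpha$, $\omega$ and a lower bound for $\uk$, such that $\delta_n\leq\omega g\uk/4$ implies $\eta(D_{n,m})\leq C\delta_n/g$ for all $m\geq m_g$.
\end{lemma}

\begin{proof}
Since $\uk\leq1/(2\omega)$, we have $\delta_n\leq1$. Let $C_E$ be the compression of $C_n$ to $E$. By \eqref{Cn} and \eqref{dW},
$$
C_E\geq(1-g/4)\uk,\qquad \|\Pi_FC_n\Pi_F-W_F\|\leq g\uk/2,\qquad \|\Lambda\Pi_FY_n\|\leq C .
$$
Set $\tau=(1-g/2)\uk$. The operator $\Pi_FC_n\Pi_F$ has at most $m_g-\ell$ eigenvalues larger than $\tau$. By the min-max principle, $C_n$ has at most $m_g$. So the spectral projection $\Pi_+$ of $C_n$ for $(\tau,+\infty)$ has its range in $D_{n,m}$. It is enough to bound $\|\Pi_-e\|_V$ for a unit vector $e\in E$, where $\Pi_-=\id-\Pi_+$.

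Define $\Theta=\Pi_FC_nC_E^{-1}:E\to F$. Since $\Pi_FW\Pi_E=0$, \eqref{Cn} gives
$$
\Theta=\Pi_FN_nR_nY_n^*C_E^{-1}+\Pi_F(W_n-W)C_E^{-1}.
$$
Although $Y_n$ is large, $\|Y_n^*C_E^{-1}e\|^2=\langle C_E^{-1}e,e\rangle\leq C$. Hence $\|\Lambda\Theta\|\leq C\delta_n$. From $C_nC_E^{-1}e=e+\Theta e$ we get
\begin{equation}\label{key}
\Pi_-e=C_n\Pi_-C_E^{-1}e-\Theta e+\Pi_+\Theta e .
\end{equation}
Taking norms yields $\|\Pi_-\Pi_E\|\leq\frac{1-g/2}{1-g/4}\|\Pi_-\Pi_E\|+C\delta_n$, so that $\|\Pi_-\Pi_E\|\leq C\delta_n/g$. This bounds $\|\Pi_E\Pi_-e\|_V$ as required.

The first and third terms on the right of \eqref{key} can be written as $Y_nc$ and $Y_nc'$, with
$$
\|c\|\leq\tau^{1/2}\|\Pi_-C_E^{-1}e\|\leq C\delta_n/g,\qquad \|c'\|\leq\tau^{-1/2}\|\Theta e\|\leq C\delta_n .
$$
Applying $\Lambda\Pi_F$ to \eqref{key}, we obtain $\|\Pi_F\Pi_-e\|_V\leq C\delta_n/g$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

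Stability will always come from Proposition \ref{prop} in Appendix \ref{app}, by which \eqref{cl} is exponentially stable when $\eta(D)$ and $\varepsilon$ are small. For instability with $B=\id$ we use the following fact.

\begin{lemma}\label{lem6}
Let $B=\id$. If some $v\in V\cap D^\perp$ satisfies $\fa(v,v)>0$, then \eqref{cl} is unstable for every $\varepsilon\geq0$.
\end{lemma}

\begin{proof}
The reduced pair is controllable. The generator $A-P_D(\varepsilon)\Pi_D$ is selfadjoint, it has the same essential spectrum as $A$, and its quadratic form is positive at $v$. So it has a positive eigenvalue.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor1}}

We work on the event of probability one where Lemmas \ref{lem2}, \ref{lem3} and \ref{lem4} hold. This event does not depend on $B$.

\medskip

(i) By Lemma \ref{lem3}, every subsequence has a further subsequence along which $\eta(D_{n,m^*})\to0$. Hence $\sup_{m\geq m^*}\eta(D_{n,m})\to0$, and Proposition \ref{prop} applies.

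\medskip

(ii) Since $m^*>\ell$, we have $r<\ell$. Along the subsequence of Lemma \ref{lem4},
$$
\fa(v_{n,m^*},v_{n,m^*})\to\fa(v_{m^*},v_{m^*})\geq\beta .
$$
As $v_{n,m^*}\perp D_{n,m}$, Lemma \ref{lem6} gives instability. If $\kappa^*$ is not an eigenvalue of $W_F$, then $v_{m^*}\in G$ along every subsequence of Lemma \ref{lem3}, and the conclusion holds for all large $n$.

\medskip

(iii) It is enough to prove instability for large $n$ along some subsequence of any given subsequence. We may therefore assume the convergences of Lemma \ref{lem3}. Since $W_G$ and $W_F$ have no common eigenvalue, each $v_i$ with $i>r$ lies in $G$ or in $F$, and $h=v_{m^*}$ lies in $G$.

Every eigenvector of $W_G$ is an eigenvector of $A$. Indeed, if $\mathcal M=\{j\}$ then $G\subset E_j$, and if $\Pi_EQ\Pi_E=\sigma^2\Pi_E$ then $W_G=\sigma^2(2A)^{-1}$ on $G$. Consequently,
$$
D_\infty:=\Span(v_1,\dots,v_m)=E'\oplus F',
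$$
where $E'\subset E$ is invariant under $A$ and $F'\subset F$. The operator $A_{D_\infty}$ is block diagonal and negative definite on $F'$. By \ref{H2} and the Hautus test, $(A_{D_\infty},B_{D_\infty})$ is stabilizable.

In the bases $(v_{n,i})_{i\leq m}$, the reduced pairs converge to this pair. A gain that stabilizes the limit also stabilizes them for large $n$, with uniformly bounded cost. By the variational property recalled in Appendix \ref{app}, $P_{D_{n,m}}(\varepsilon)$ is bounded. After a further extraction, $P_{D_{n,m}}(\varepsilon)\Pi_{D_{n,m}}$ converges in norm to an operator $P_\infty$ that vanishes on $D_\infty^\perp$.

In particular $P_\infty h=0$, so $h$ is an eigenvector of $A-BB^*P_\infty$ for one of the $\lambda_j$. This operator is a finite-rank perturbation of $A$. Its spectrum in the open right half-plane therefore consists of isolated eigenvalues of finite multiplicity, and such eigenvalues persist under small bounded perturbations \cite[Chapter IV]{Kato}. So \eqref{cl} is unstable for large $n$ in the subsequence. \qed

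\begin{proof}[Proof of Corollary \ref{cor1}]
Under \ref{W}, the space $H_0$ reduces $A$ and $Q$. We have $W=\sigma^2(2|A|)^{-1}$ on $H_0$. On $H_0^\perp$ we have $W\leq\sigma^2(2|A|)^{-1}$, so the eigenvalues of $W$ there are smaller than $\sigma^2/(2\lambda_1)$. The eigenvalues of $W_G$ are the numbers $\sigma^2/(2\lambda_j)$, $j\in\mathcal M$, with multiplicities $\ell_j-1$. Thus $\kappa^*=\sigma^2/(2\lambda^*)$, and the eigenvalues of $W_F$ counted in \eqref{mstar} correspond to those of $A$ in $[-\lambda^*,0)$. Both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm2} and Corollary \ref{cor2}}

Rescale so that $q=1$, and apply Lemma \ref{lem1} with $t=\sqrt{2\log(1/\rho)}\geq1$. Given $c>0$, a large enough constant in the lower bound on $n$ ensures that $\delta_n\leq cg$ with probability at least $1-\rho$. For $c$ small, Lemma \ref{lem5} then gives $\eta(D_{n,m})\leq\eta_0$ for all $m\geq m_g$, with $\eta_0$ as in Proposition \ref{prop}. That proposition gives the decay estimate. \qed

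\begin{proof}[Proof of Corollary \ref{cor2}]
Since $\ker Q=\ker B^*$, \ref{H3} holds. We may take $\sigma=1$. Then $W_E=X$ and $\uk=1/\|P_0\|$. We estimate the eigenvalues of $W_F$ by the ADI argument of \cite{Penzl}. For $\tilde B:\R^p\to F$ set $W[\tilde B]=\int_0^\infty e^{tA}\tilde B\tilde B^*e^{tA}dt$, and for $s>0$ set $b_s(\mu)=(\mu-s)/(\mu+s)$. The identity
$$
\frac{1-b_s(\mu)b_s(\mu')}{\mu+\mu'}=\frac{2s}{(\mu+s)(\mu'+s)}
$$
and the spectral theorem give
$$
W[\tilde B]-W[b_s(|A|)\tilde B]=2s\,(|A|+s)^{-1}\tilde B\tilde B^*(|A|+s)^{-1},
$$
which has rank at most $p$. Let $b=\prod_{i=0}^{L-1}(b_{2^i\gamma})^L$. By iteration, $W_F-W[b(|A|)\Pi_FB]$ has rank at most $pL^2$. We have $|b|\leq3^{-L}$ on $[\gamma,2^L\gamma]$ and $|b|\leq1$ on $[\gamma,+\infty)$, so
$$
\|W[b(|A|)\Pi_FB]\|\leq\|B\|^2\sup_{\mu\geq\gamma}\frac{b(\mu)^2}{2\mu}\leq\frac{\|B\|^2}{2^{L+1}\gamma}\leq\frac{\uk}2 .
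$$
Hence $W_F$ has at most $pL^2$ eigenvalues larger than $\uk/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\emph{Step 1: successful rules.} By the proof of Corollary \ref{cor1}, the sequence $(\kappa_i)$ is deterministic and is the same for all $A'\in\mathcal A$. The value $\sigma^2/(2\lambda_j)$ occurs in it $\ell_j-1+\dim\ker(A+\lambda_j)$ times. For $\mathcal M\subset\mathcal J\subset\{1,\dots,r\}$, let
$$
I_{\mathcal J}=\{1,\dots,r\}\cup\{r+i\mid\kappa_i=\sigma^2/(2\lambda_j)\text{ for some }j\in\mathcal J\}.
$$
This set has $\ell+\sum_{j\in\mathcal J}\dim\ker(A+\lambda_j)$ elements. For any limit in Lemma \ref{lem3}, the span of the $v_i$ with $i\in I_{\mathcal M}$ contains $Z$ and $G$. Therefore $D_n=\Span\{v_{n,i}\mid i\in I_{\mathcal J}\}$ satisfies $\eta(D_n)\to0$, and this rule is successful by Proposition \ref{prop}.

The choice $\mathcal J=\mathcal M$ gives the rank $m^\flat$. By \eqref{eig}, and because the $\kappa_i$ can accumulate only at $0$, the rule in (ii) keeps exactly the indices of $I_{\{1,\dots,r\}}$ for large $n$. This proves (ii) and the sufficiency in (i).

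\medskip

\emph{Step 2: the conditional law of the eigenspaces.} For $j\in\mathcal M$, let $K_j=E_j\oplus\ker(A+\lambda_j)\subset H_0$. Choose independent, uniformly distributed $\ell_j$-dimensional subspaces $E'_j\subset K_j$. Define a random $A'\in\mathcal A$ by $A'=\lambda_j(2\Pi_{E_j'}-\id)$ on each $K_j$, and $A'=A$ on the orthogonal complement of their sum.

Given $A'$, the processes $x_j=\Pi_{K_j}y$ and the remaining component of $y$ are independent, and the law of the latter does not depend on $A'$. By the formulas of Girsanov and It\^o, the density of the law of $x_j$ on $[0,t]$, with respect to the law with zero drift, is
$$
\exp\frac1{2\sigma^2}\Big(\langle A'x_j(t),x_j(t)\rangle-\langle A'x_j(0),x_j(0)\rangle-\sigma^2t\tr(A'|_{K_j})-\lambda_j^2\int_0^t\|x_j\|^2\Big).
$$
The last two terms do not depend on $E'_j$.

For $x\in K_j$, let $\pi_x$ be the probability measure on $\ell_j$-dimensional subspaces $E'\subset K_j$ whose density with respect to the uniform measure is proportional to $\exp\|\Pi_{E'}x\|^2$. By Bayes' formula, given the path on $[0,t]$ the $E_j'$ are independent, and the law of $E_j'$ is bounded below by
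\begin{equation}\label{post}
e^{-\alpha\|y_0\|^2/\sigma^2}\,\pi_x,\qquad x=\sqrt{\lambda_j}\,x_j(t)/\sigma .
\end{equation}

\medskip

\emph{Step 3: a uniform lower bound.} We claim that
\begin{equation}\label{unif}
\inf_{x,v\in K_j,\ \|v\|=1}\pi_x\big(\|\Pi_{E'}v\|^2>\tfrac12\big)>0 .
\end{equation}
Take a minimizing sequence $(x^k,v^k)$. By rotation invariance and compactness, we may assume that $x^k=s_ke$ for a fixed unit vector $e$, that $s_k\to s\in[0,+\infty]$, that $v^k\to v$, and that $\pi_{x^k}$ converges weakly to some $\pi$.

If $s$ is finite, $\pi$ has full support. If $s=+\infty$, then $\pi$ is carried by the subspaces containing $e$ and is invariant under the orthogonal maps fixing $e$, so it is the uniform law on those subspaces. Since $\ell_j\geq2$, in both cases the support of $\pi$ includes a subspace containing both $e$ and $v$. So $\pi$ gives positive mass to the open set $\{\|\Pi_{E'}v\|^2>3/4\}$. For large $k$ this set is contained in $\{\|\Pi_{E'}v^k\|^2>1/2\}$, and \eqref{unif} follows from the portmanteau theorem.

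\medskip

\emph{Step 4: conclusion.} Let $(D_n)$ be a rule with $\dim D_n<m^\flat$, and take $B=\id$. The space $\bigoplus_{j\in\mathcal M}K_j\oplus\bigoplus_{j\notin\mathcal M}E_j$ has dimension $m^\flat$. Given the path on $[0,nT]$, it therefore contains a unit vector $v\perp D_n$. By \eqref{post} and \eqref{unif}, with conditional probability at least some $c>0$, independent of $n$ and of the path, every nonzero component $v'$ of $v$ in this direct sum satisfies $\langle A'v',v'\rangle>0$. Then $\langle A'v,v\rangle>0$, and by Lemma \ref{lem6} the closed loop is unstable for every $\varepsilon\geq0$.

Under the joint law of $A'$ and the path, this event has probability at least $c$ for each $n$. By Fatou's lemma it occurs infinitely often with probability at least $c$. By Fubini's theorem the same is true for some fixed $A'\in\mathcal A$, so the rule is not successful. \qed

\section{Conclusion and perspectives}\label{sec:ccl}

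For selfadjoint systems satisfying \ref{H1}, noise that excites the unstable modes makes the POD Riccati procedure valid for all multiplicities and all initial conditions. The rank required is \eqref{mstar}. It depends on the stable spectrum as well as on the unstable one, and it can be arbitrarily larger than $\ell$. Some questions remain open.

\begin{itemize}
\item Outside the cases of Theorem \ref{thm1}(iii), we have proved failure below $m^*$ only for $B=\id$. We have not determined the threshold for every individual pair $(B,Q)$.
\item The limit of $C_n$ is block diagonal because $E\perp F$ and because the noise is white in time. For nonnormal generators or time-correlated noise, the limiting POD modes may mix stable and unstable directions, and a different criterion is needed.
\item If a multiple eigenvalue is split slightly, $m^*$ may drop, but one expects the ranks between the new and the old value to require many snapshots. Theorem \ref{thm2} is uniform in the splitting for $m\geq m_g$. It does not describe this transition.
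\item As in \cite{TWX}, the snapshots are recorded exactly. Since they grow exponentially while the hidden modes do not, errors proportional to their size would limit the usable values of $n$.
\end{itemize}

\appendix

\section{Appendix: a uniform result in Riccati theory}\label{app}

We use two classical facts about a stabilizable pair $(A_D,B_D)$ (see \cite[Chapter 10]{TSH}). First, $\langle P_D(\varepsilon)x_0,x_0\rangle$ is the infimum of $\int_0^\infty(\varepsilon\|x\|^2+\|u\|^2)\,dt$ over the controls for which the solution of $\dot x=A_Dx+B_Du$, $x(0)=x_0$, tends to $0$. Second, a symmetric solution $P$ of \eqref{ric} for which $A_D-B_DB_D^*P$ is Hurwitz is the maximal one.

For small $\varepsilon$ the Riccati feedback acts essentially on the unstable modes. This is shown in \cite[Appendix A]{TWX} in a fixed dimension. We need a version with constants independent of $\dim D$.

\begin{proposition}\label{prop}
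Assume \ref{H1} and \ref{H2}. There are $\eta_0,\varepsilon_0,C>0$, depending only on $\ell,\alpha,\beta,\gamma$ and on upper bounds for $\|B\|$ and $\|P_0\|$, such that the following holds for every finite-dimensional $D\subset V$ with $\eta=\eta(D)\leq\eta_0$. The pair $(A_D,B_D)$ is stabilizable,
\begin{equation}\label{Pest}
\|P_D(\varepsilon)\Pi_D-P_0\|\leq C(\eta+\varepsilon)\qquad\forall\varepsilon\geq0,
\end{equation}
and for $\varepsilon\in[0,\varepsilon_0]$ the solutions of \eqref{cl} satisfy $\|y(t)\|\leq Ce^{-\omega t/2}\|y(0)\|$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Write $D=D_+\oplus D_-$, where $D_+$ and $D_-$ are the spectral subspaces of $A_D$ for $(-\gamma,+\infty)$ and $(-\infty,-\gamma]$. Since $D_+\cap F=\{0\}$, we have $\dim D_+\leq\ell$. For $v\in D_-$,
\begin{equation}\label{coer}
\|v\|_V^2=-\fa(v,v)+2\fa(\Pi_Ev,\Pi_Ev)\leq-(1+2\alpha/\gamma)\,\fa(v,v).
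\end{equation}
Let $\phi\in E_j$ be a unit vector, choose $\psi\in D$ with $\|\psi-\phi\|_V\leq\eta$, and set $v=\Pi_{D_-}\psi$. Then $\fa(\psi,v)=\fa(v,v)$ and $\langle\psi,v\rangle\geq0$, so
$$
-\fa(v,v)\leq\lambda_j\langle\psi,v\rangle-\fa(\psi,v)=\lambda_j\langle\psi-\phi,v\rangle-\fa(\psi-\phi,v)\leq C\eta\|v\|_V .
$$
By \eqref{coer}, $\|v\|_V\leq C\eta$, and hence $\|\Pi_{D_+}\psi-\phi\|_V\leq C\eta$.

We apply this to an orthonormal eigenbasis of $E$ and orthonormalize the resulting vectors of $D_+$. For $\eta_0$ small, this gives an isometry $J:E\to D_+$ with $\|Je-e\|_V\leq C\eta\|e\|$. It is onto because $\dim D_+\leq\ell$.

\medskip

\emph{Step 2.} The operators $A_+=J^*A_DJ$ and $B_+=J^*B$ are within $C\eta$ of $A|_E$ and $\Pi_EB$. For $\eta_0$ small we have $A_+\geq\beta/2$, and
$$
X_+=\int_0^\infty e^{-tA_+}B_+B_+^*e^{-tA_+}dt
$$
is within $C\eta$ of the operator $X$ of \eqref{P0}. So it is invertible, with $\|X_+^{-1}-X^{-1}\|\leq C\eta$. It satisfies $A_+X_++X_+A_+=B_+B_+^*$. Hence $P=JX_+^{-1}J^*$ solves \eqref{ric} with $\varepsilon=0$, and $\|P-P_0\|\leq C\eta$.

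Identify $D_+$ with $E$ through $J$. On $D_+\oplus D_-$, the operator $A_{\rm cl}=A_D-B_DB_D^*P$ is lower block triangular. Its diagonal blocks are $-X_+A_+X_+^{-1}$ and $A_D|_{D_-}\leq-\gamma$, and its off-diagonal block has norm at most $C$. Duhamel's formula gives $\|e^{tA_{\rm cl}}\|\leq Ce^{-\omega t/4}$. So the pair is stabilizable and $P=P_D(0)$ on $D$. Using the feedback $-B_D^*P$ as a competitor in the problem with weight $\varepsilon$, we obtain
$$
0\leq P_D(\varepsilon)-P_D(0)\leq\varepsilon\int_0^\infty e^{tA_{\rm cl}^*}e^{tA_{\rm cl}}dt\leq C\varepsilon .
$$
This proves \eqref{Pest}.

\medskip

\emph{Step 3.} On $E\oplus F$, the operator $A-BB^*P_0$ is lower block triangular, with diagonal blocks $-XAX^{-1}$ and $A|_F$. Its semigroup is thus bounded by $C(1+t)e^{-\omega t}\leq C'e^{-3\omega t/4}$. By \eqref{Pest} and Gronwall's lemma, the semigroup of \eqref{cl} is bounded by $C'e^{-\omega t/2}$ when $\eta_0$ and $\varepsilon_0$ are small enough.
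\end{proof}

\begin{thebibliography}{99}

\bibitem{Arcones} M.~A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, \emph{Ann. Probab.} 22 (1994), 2242--2274.

\bibitem{AK} J.~A. Atwell, B.~B. King, Proper orthogonal decomposition for reduced basis feedback controllers for parabolic equations, \emph{Math. Comput. Modelling} 33 (2001), 1--19.

\bibitem{DPZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{FMS} T.~L.~B. Flinois, A.~S. Morgans, P.~J. Schmid, Projection-free approximate balanced truncation of large unstable systems, arXiv:1504.03936 (2015).

\bibitem{HWQ} Y. Hu, A. Wierman, G. Qu, On the sample complexity of stabilizing LTI systems on a single trajectory, \emph{Advances in Neural Information Processing Systems} 35 (2022).

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

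\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.

\bibitem{Nielsen} B. Nielsen, Singular vector autoregressions with deterministic terms: strong consistency and lag order determination, working paper, Nuffield College, Oxford, 2008.

\bibitem{Penzl} T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, \emph{Systems Control Lett.} 40 (2000), 139--144.

\bibitem{PM} P.~C.~B. Phillips, T. Magdalinos, Inconsistent VAR regression with common explosive roots, \emph{Econometric Theory} 29 (2013), 808--837.

\bibitem{SR} T. Sarkar, A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, arXiv:1812.01251 (2018).

\bibitem{TYA} L.~F. Toso, L. Ye, J. Anderson, Learning stabilizing policies via an unstable subspace representation, arXiv:2505.01348 (2025).

\bibitem{TWX} E. Tr\'elat, G. Wang, Y. Xu, Stabilization of infinite-dimensional linear control systems by POD reduced-order Riccati feedback, arXiv:1906.10339 (2019).

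\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, M. Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.

\bibitem{ZNQ} Z. Zhang, Y. Nakahira, G. Qu, Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise, arXiv:2406.00234 (2024).

\bibitem{ZSW} K. Zhou, G. Salomon, E. Wu, Balanced realization and model reduction for unstable systems, \emph{Internat. J. Robust Nonlinear Control} 9 (1999), 183--198.

\end{thebibliography}

\end{document}
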